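# The Cost of Replicating to the Target in Stochastic Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive sequential kriging (ASK) procedure of Wang and Hu reaches an average mean squared error ε by replicating each design point until its sample mean has variance ε. We determine how much simulation effort this rule can waste, relative to the best unrestricted design, over all stationary covariances. On large domains the worst-case factor is exactly two. On an interval it is bounded by an absolute constant. On a box of even dimension $d$ it is $(\ln(\tau^2/\varepsilon))^{d/2+o(1)}$, where $\tau^2$ is the process variance. For odd $d\ge3$, the exponent lies between $(d-1)/2$ and $d/2$. The main step is an inequality between the prediction error at the design points and the error over the design space. It also shows that on an interval the uniform design has error within an absolute constant of the optimum, for every stationary covariance and every budget.

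**Keywords:** simulation • stochastic kriging • replication • optimal design

## 1. Introduction

Stochastic kriging (Ankenman et al. 2010) predicts the response surface of a simulation model from sample means at finitely many design points. The experimenter must decide where to simulate and how many replications to run. This trade-off has been studied through error decompositions (Wang and Haaland 2019) and sequential criteria (Binois et al. 2019).

Wang and Hu (2018) give a particularly simple answer. They show that the mean squared error (MSE) decreases as points are added, and that the MSE at a design point is at most the variance of the sample mean there. To reach an average integrated MSE (AIMSE) of ε, their ASK procedure therefore assigns $V(x)/\varepsilon$ replications to each selected point $x$, where $V$ is the intrinsic variance. We call this *replicating to the target*. They prove that the target is attained in the limit, but do not bound the effort.

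In this paper we ask what the rule costs. Its *price* is the least effort that meets the target under the rule, divided by the least effort that meets it with no restriction. With $L=3+\ln(\tau^2/\varepsilon)$, the worst-case price over stationary covariances is as follows, up to constants depending on $d$ in the last two rows.

| Design space | Lower bound | Upper bound |
|---|---|---|
| Large cube, fixed spectral density | $2$ | $2$ |
| Interval | $2$ | absolute constant |
| Box, $d$ even | $L^{d/2}/(\ln L)^{d}$ | $L^{d/2}(\ln L)^d$ |
| Box, $d\ge3$ odd | $L^{(d-1)/2}/(\ln L)^{d-1}$ | $L^{d/2}(\ln L)^d$ |

The upper bounds in the last three rows are nonasymptotic and involve neither smoothness nor correlation length. We also give a sequential method that attains the factor two, and we bound the stopping time of ASK itself.

The closest earlier work concerns the rounding of design measures. Dereziński et al. (2020) round a fractional Bayesian design at an expected extra cost of at most its *effective dimension*. The barrier method of Batson et al. (2012), extended by Chkifa et al. (2026), gives deterministic constructions. Our Lemmas 2 and 3 adapt these ideas. Rounding alone does not determine the price, because it does not compare the effective dimension with the optimal budget. That comparison (Theorem 1) and its sharpness (Proposition 1) are our main contributions.

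For noisy observations, order-optimal designs are known for particular smoothness classes, with constants that depend on the covariance (Plaskota 1996, Ritter 2000). Le Gratiet and Garnier (2015) describe the limiting error of random designs. For arbitrary spectral measures on an interval, Avron et al. (2019) give a universal sampling density that needs a number of points within logarithmic factors of the effective dimension. Their noise is a fixed function, so replication plays no role. To our knowledge, no earlier result compares a design with the optimal allocation of replications uniformly over stationary covariances on a box.

Section 2 sets up the model, and Section 3 gives the upper bounds on a box. Section 4 treats sequential methods and large domains. Section 5 gives the lower bounds, and Section 6 concludes. Theorem 1 is proved in the appendix.

## 2. Stochastic Kriging With and Without the Allocation Rule

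After rescaling, the design space is $\mathcal X=[0,1]^d$. Let $u$ be Lebesgue measure on $\mathcal X$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences.

**Assumption 1.** *After subtraction of a known trend, the response $Y$ is a centered stationary Gaussian field with known continuous covariance $\int e^{i\xi\cdot(x-y)}d\sigma(\xi)$ and variance $\tau^2$. Simulation errors are $N(0,V(x))$ with $V>0$ known, independent of each other and of $Y$. The target satisfies $0<\varepsilon<\tau^2$.*

We identify an experiment having $n_i$ replications at $x_i$ with the measure $\mu=\sum_i(n_i/V(x_i))\delta_{x_i}$. More generally, a *design* is a finite positive measure on $\mathbb R^d$. It is *admissible* if it is supported on $\mathcal X$. Its *effort* is its mass $|\mu|$.

In the complex Hilbert space $\mathcal H=L^2(\sigma)$, put
$$\phi_x(\xi)=e^{i\xi\cdot x},\qquad G_\mu=\int\phi_x\phi_x^*\,d\mu(x),\qquad R_\mu=(I+G_\mu)^{-1}.$$
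The ridge regression identity gives
$$\|f\|_\mu^2:=\langle f,R_\mu f\rangle=\min_{a\in L^2(\mu)}\Big\{\Big\|f-\int a(y)\phi_y\,d\mu(y)\Big\|^2+\int|a|^2d\mu\Big\}.\tag{1}$$
The kriging error is therefore $\mathrm{MSE}_\mu(x)=\|\phi_x\|_\mu^2$. Define
$$E(\mu)=\int \mathrm{MSE}_\mu\,du,\qquad D(\mu)=\int \mathrm{MSE}_\mu\,d\mu=\operatorname{tr}G_\mu R_\mu,\qquad F(\mu)=\ln\det(I+G_\mu).$$
Here $E$ is the AIMSE and $D$ is the effective dimension. The ratio $D(\mu)/|\mu|$ is the average MSE at the design points.

Let $N^*(\varepsilon)$ be the least effort of an admissible design with $E\le\varepsilon$. It is attained by weak compactness. Let $N_u(\varepsilon)$ be the least $N$ with $E(Nu)\le\varepsilon$. It is finite because
$$E(Nu)=\sum_j\frac{\lambda_j}{1+N\lambda_j},\tag{2}$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $G_u$.

Replicating to the target produces designs $\varepsilon^{-1}\sum_{i=1}^k\delta_{x_i}$ with $x_i\in\mathcal X$, where repeats are allowed. Let $K(\varepsilon)$ be the least $k$ for which such a design has $E\le\varepsilon$. The price is
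$$\Pi=\frac{K(\varepsilon)}{\lceil\varepsilon N^*(\varepsilon)\rceil}.$$
The ceiling reflects that the rule spends effort in whole points.

For constant $V$, effort is the number of replications divided by $V$. For varying $V$, our upper bounds apply to replication counts with an extra factor $\sup V/\inf V$. Rounding $V/\varepsilon$ up adds at most one replication per point. The designs in our examples can be approximated arbitrarily well by integer allocations when $V$ is large.

## 3. Worst-Case Performance of the Allocation Rule

We first bound the effective dimension by the optimal budget. We then convert an optimal design into one that obeys the rule.

### 3.1. The Error at the Design Points

**Lemma 1.** *Let $\mu$ and $\nu$ be designs.*

(a) *$\mathrm{MSE}_\mu(x)$ is nonincreasing and convex in $\mu$. It is unchanged when $\mu$ and $x$ are translated together.*

(b) *$D$ is nondecreasing, concave and subadditive. Both $D$ and $F$ are translation invariant.*

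(c) *For every finite-dimensional subspace $W\subset\mathcal H$,*
$$\int\mathrm{MSE}_{\nu+\mu}\,d\mu\le\dim W+\int\min_{f\in W}\|\phi_x-f\|_\nu^2\,d\mu(x).$$

(d) *$F(\nu+\mu)-F(\nu)$ is nonincreasing in $\nu$, and $F(\nu)\le LD(\nu)+\varepsilon|\nu|$.*

**Proof.** Operator inversion is decreasing and convex, and translations act unitarily on $\mathcal H$. This gives (a) and all of (b) except subadditivity, which follows from (a).

In (c), the left side equals $\operatorname{tr}B(I+B)^{-1}$ with $B=R_\nu^{1/2}G_\mu R_\nu^{1/2}$. The largest $\dim W$ eigenvalues of $B$ contribute at most one each. By Ky Fan's principle, the others sum to at most the trace of $B$ on $(R_\nu^{1/2}W)^\perp$. That trace is the integral on the right.

The increment in (d) equals $\int_0^1\!\int\mathrm{MSE}_{\nu+t\mu}\,d\mu\,dt$, so (a) applies. Finally, for $g\ge0$ and $T=\tau^2/\varepsilon$,
$$\ln(1+g)\le\frac g{1+g}\big(1+\ln(1+g)\big)\le\frac g{1+g}\ln T+\frac gT.$$
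Sum this over the eigenvalues of $G_\nu$, whose trace is $\tau^2|\nu|$. □

Put $B_1=1$, and $B_d=L^{d/2}(\ln L)^d$ for $d\ge2$.

**Theorem 1.** *Suppose that Assumption 1 holds and that some admissible design of effort $N$ has AIMSE at most ε. Then every admissible design $\mu'$ of effort at most $N$ satisfies*
$$D(\mu')\le CB_d\,N\varepsilon.$$

**Proof.** See the appendix. □

Since $D(Nu)=NE(Nu)$, the theorem limits what can be gained by optimizing a design.

**Corollary 1.** *Under the conditions of Theorem 1, $E(Nu)\le CB_d\,\varepsilon$. In particular, there is an absolute constant $C$ such that, for every continuous stationary covariance on an interval and every $N>0$,*
$$E(Nu)\le C\min\{E(\mu):\mu\text{ admissible},\ |\mu|=N\}.$$

### 3.2. The Price on a Box

**Lemma 2.** *If $\mu$ is admissible and $E(\mu)\le\varepsilon$, then $K(\varepsilon)\le2\lceil\varepsilon|\mu|+2D(\mu)\rceil$.*

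**Proof.** Put $G=G_\mu/|\mu|$, $\gamma=D(\mu)/|\mu|$, $t=1/(\varepsilon+2\gamma)$ and $k=\lceil|\mu|/t\rceil$. The operator $M=I+ktG$ satisfies
$$\operatorname{tr}GM^{-1}\le\gamma,\qquad\operatorname{tr}G_uM^{-1}\le\varepsilon.\tag{3}$$
We show that $tG$ can be exchanged for two design points while preserving (3).

Let $M_1=M-tG$. By (3), $G\preceq\gamma M$. Hence $M_1\succeq M/2$ and $\operatorname{tr}GM_1^{-1}\le2\gamma$. For $U\in\{G,G_u\}$, adding $\phi_x\phi_x^*/\varepsilon$ to $M_1$ lowers $\operatorname{tr}UM_1^{-1}$ by
$$\frac{\langle\phi_x,M_1^{-1}UM_1^{-1}\phi_x\rangle}{\varepsilon+\langle\phi_x,M_1^{-1}\phi_x\rangle}.\tag{4}$$
Average the numerator and denominator against $\mu/|\mu|$. It follows that for some $x\in\mathcal X$, (4) is at least
$$t\operatorname{tr}(GM_1^{-1}UM_1^{-1})\ge\operatorname{tr}UM_1^{-1}-\operatorname{tr}UM^{-1},$$
where the last inequality is convexity. Adding one such point for each $U$ restores (3). After $k$ exchanges, only $I$ and the $2k$ points remain. □

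**Theorem 2.** *Under Assumption 1, $\Pi\le CB_d$.*

**Proof.** Apply Theorem 1 and Lemma 2 to a design that meets the target with effort $N^*(\varepsilon)$. □

**Remark 1.** Theorem 2 also holds when a constant trend is estimated, as in ASK. The MSE is then the increasing limit, as $b\to\infty$, of the MSE for $Y+Z$, where $Z$ is an independent $N(0,b)$ constant. A design $\mu$ that meets the target in the limit meets it for every $b\ge0$. Adding $Z$ is a rank-one change of covariance, so it raises $D(\mu)$ by at most one. For each $b$, Lemma 2 thus gives a successful design with $2\lceil\varepsilon|\mu|+2D(\mu)+2\rceil$ points. The sets of such designs are compact and nested in $b$, so one design works for all $b$.

## 4. A Look-Ahead Sequential Kriging Method

ASK chooses each point to minimize the AIMSE immediately after that point is added. The following variant also accounts for the points still to come, by treating half of their effort as uniformly spread.

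**Step 0.** Compute $N_u(\varepsilon)$ from (2). Set $k=\lceil2\varepsilon N_u(\varepsilon)\rceil$, $\mu_0=0$ and $j=1$.

**Step 1.** Choose
$$x_j\in\arg\min_{x\in\mathcal X}E\Big(\mu_{j-1}+\frac{\delta_x}{\varepsilon}+\frac{k-j}{2\varepsilon}\,u\Big).$$

**Step 2.** Run $\lceil V(x_j)/\varepsilon\rceil$ replications at $x_j$, and set $\mu_j=\mu_{j-1}+\delta_{x_j}/\varepsilon$.

**Step 3.** Stop if $E(\mu_j)\le\varepsilon$. Otherwise increase $j$ by one and return to Step 1.

The uniform term enters only the selection criterion and is never simulated.

### 4.1. Validity of the Method

**Lemma 3.** *Let $t,\varepsilon'>0$, and suppose that $E(\nu+tu)\le\varepsilon'<E(\nu)$. Then*
$$\min_{x\in\mathcal X}E(\nu+\delta_x/\varepsilon)\le E(\nu)-\frac{E(\nu)-\varepsilon'}{t(\varepsilon+\varepsilon')}.$$

**Proof.** Let $c_j$ be the eigenvalues of $R_\nu^{1/2}G_uR_\nu^{1/2}$. Then $E:=E(\nu)=\sum c_j$ and $E(\nu+tu)=\sum c_j/(1+tc_j)$. By the Cauchy–Schwarz inequality, $E^2\le\varepsilon'(E+t\sum c_j^2)$.

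Now use (4) with $M_1=I+G_\nu$ and $U=G_u$, and average against $u$. Some point lowers $E$ by at least
$$\frac{\sum c_j^2}{\varepsilon+E}\ge\frac{E(E-\varepsilon')}{t\varepsilon'(\varepsilon+E)}\ge\frac{E-\varepsilon'}{t(\varepsilon+\varepsilon')}.\qquad\square$$

**Theorem 3.** *Suppose that Assumption 1 holds.*

(a) *The look-ahead method stops after at most $\lceil2\varepsilon N_u(\varepsilon)\rceil$ points.*

(b) *From any initial design, ASK stops after at most $\lceil\tfrac32\,\varepsilon N_u(\varepsilon/2)\ln(2\tau^2/\varepsilon)\rceil$ further points.*

**Proof.** For (a), we have $E(\mu_j+(k-j)u/(2\varepsilon))\le\varepsilon$ at $j=0$. Monotonicity and Lemma 3, with $t=1/(2\varepsilon)$ and $\varepsilon'=\varepsilon$, carry this inequality from $j-1$ to $j$. At $j=k$ it is the stopping condition.

For (b), take $t=N_u(\varepsilon/2)$ and $\varepsilon'=\varepsilon/2$. Then $E(\nu+tu)\le\varepsilon'$ for every $\nu$. Each ASK step therefore multiplies the excess $E-\varepsilon/2$ by at most $\exp(-2/(3\varepsilon t))$. The initial excess is at most $\tau^2$. □

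### 4.2. Large Design Spaces

Suppose that $d\sigma=(2\pi)^{-d}S(\xi)\,d\xi$, and consider the design space $[0,T]^d$ with $u$ its uniform probability measure. Equivalently, the correlation length on $\mathcal X$ is divided by $T$. The Wiener smoothing error
$$e_S(p)=(2\pi)^{-d}\int\frac{S}{1+pS}\,d\xi$$
decreases continuously and strictly from $\tau^2$ to $0$. Define $p_\varepsilon$ by $e_S(p_\varepsilon)=\varepsilon$.

**Theorem 4.** *Fix $S$ and ε. As $T\to\infty$, both $N^*(\varepsilon)/T^d$ and $N_u(\varepsilon)/T^d$ tend to $p_\varepsilon$. Consequently $\limsup\Pi\le2$, and the look-ahead method achieves this bound.*

**Proof.** Write $\hat g(\xi)=\int g(y)e^{i\xi\cdot y}dy$. Plancherel's identity and pointwise minimization give
$$e_S(p)=\inf_g\Big\{\int|1-\hat g|^2d\sigma+\frac1p\int|g|^2dy\Big\}.\tag{5}$$
The infimum can be taken over compactly supported $g\in L^2$, whose transforms are dense in $L^2((1+S)d\xi)$.

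Let $\mu$ be admissible with effort $pT^d$. Average its translates by $-x$, with $x$ distributed according to $u$. The resulting design has density at most $p$. By Lemma 1(a), its MSE at the origin is at most $E(\mu)$. Hence $E(\mu)\ge e_S(p)$, by (1) and (5).

Conversely, under the uniform design of density $p$, a fixed compactly supported $g$ can be used at every point outside a boundary layer of vanishing relative volume. In that layer the MSE is at most $\tau^2$. So $E(pT^du)\to e_S(p)$. This proves both limits, and Theorem 3(a) gives the rest. □

## 5. Examples

### 5.1. A Bessel Correlation

For the following field, boundary values determine the interior. An unrestricted design can spread a small budget along the boundary, whereas the rule pays in full for each of the many points that are needed.

**Proposition 1.** *Let $d\ge2$ and $r=\lfloor d/2\rfloor$, and take the covariance*
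$$\tau^2\prod_{i=1}^rJ_0\Big(\sqrt{x_{2i-1}^2+x_{2i}^2}\Big).$$
*For all sufficiently large $L$,*
$$\varepsilon N^*(\varepsilon)\le C(\ln L)^r,\qquad K(\varepsilon)\ge c\,(L/\ln L)^r.$$
*Hence $\Pi\ge cL^r/(\ln L)^{2r}$. The same lower bound holds for $E(N^*(\varepsilon)u)/\varepsilon$.*

**Proof.** For odd $d$ the field does not depend on the last coordinate, so we may assume $d=2r$. The measure $\sigma$ is uniform on a product of $r$ unit circles.

*Upper bound on $N^*$.* Let $\beta$ be arc length on the boundary of the unit square, and take $\mu=N(\beta^{\otimes r}+u)$. For $\xi$ in the support of $\sigma$, the function $y\mapsto\phi_y(\xi)$ solves $\Delta f+f=0$ in each pair of coordinates.

The first Dirichlet eigenvalue of the square is $2\pi^2>1$. Solutions therefore satisfy $f(x)=\int p_xf\,d\beta$ for a Poisson kernel $p_x$. On the side $y_2=0$, separation of variables gives
$$p_x(y)=2\sum_{j\ge1}\sin(j\pi x_1)\sin(j\pi y_1)\frac{\sinh(\omega_j(1-x_2))}{\sinh\omega_j},\qquad\omega_j=\sqrt{j^2\pi^2-1}\ge j.$$
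Its squared $L^2$ norm on that side is at most $2\sum_je^{-2jx_2}\le1/x_2$. The other sides are symmetric. Using the product of these kernels in (1), we obtain for $0<\gamma<1/2$
$$\int_{[\gamma,1-\gamma]^d}\mathrm{MSE}_\mu\,dx\le\frac{(4\ln(1/\gamma))^r}N.$$

Near the boundary, use instead the $L^2(u)$ reproducing kernel of the polynomials of degree less than $q$ in each variable. Its norm at any point of $\mathcal X$ is at most $q^d$. On $\mathcal X$, the function $\phi_y(\xi)$ is within $d^q/q!$ of such a polynomial in $y$. Thus, for $q=\lceil CL\rceil$,
$$\mathrm{MSE}_\mu(x)\le\tau^2\big((1+q^d)d^q/q!\big)^2+q^{2d}/N\le\varepsilon/2+q^{2d}/N.$$
Taking $\gamma=q^{-2d}$ gives $E(\mu)\le\varepsilon/2+C(\ln L)^r/N$. This proves the first bound.

*Lower bound on $K$.* First let $r=1$ and $\tau=1$, and center the square at the origin. Let $f(\theta)=\sum_{j=0}^{n-1}f_je^{ij\theta}$ on the circle, with $n\ge2$. If $x$ has polar coordinates $(\rho,\vartheta)$, then
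$$\langle\phi_x,f\rangle=\sum_{j<n}f_j(-i)^jJ_j(\rho)e^{ij\vartheta}.$$
For $\rho\le1$ we have $J_j(\rho)\ge(\rho/2)^j/(2\,j!)$. Integrating over the inscribed disc gives $\langle f,G_uf\rangle\ge n^{-Cn}\|f\|^2$.

For general $r$ and $\tau$, tensor products show that $G_u$ has at least $n^r$ eigenvalues of size at least $\tau^2n^{-Cn}$. This exceeds ε when $n=\lfloor cL/\ln L\rfloor$. A design with $k$ points has $E\ge\sum_{j>k}\lambda_j$ even without noise, so $K(\varepsilon)\ge n^r$.

Finally, (2) gives $E(N^*u)\ge\varepsilon n^r/(1+\varepsilon N^*)$, which proves the last assertion. □

Thus Theorem 1, Corollary 1 and Theorem 2 are sharp in every even dimension, up to powers of $\ln L$.

### 5.2. A Two-Scale Correlation

Variation on a very fine scale acts as extra noise that replication cannot remove. When its variance is close to ε, it doubles the noise at each point.

**Proposition 2.** *For every $d$ and every $\alpha<2$, there are a spectral density and a target for which $\liminf_{T\to\infty}\Pi\ge\alpha$ on $[0,T]^d$.*

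**Proof.** Take $\varepsilon=1$ and $s\in(0,1)$. Let $Y=Y_0+Y_1$, with independent components having covariances
$$e^{-|x|^2}\qquad\text{and}\qquad s\prod_i(1-|x_i|/a)_+.$$
Let $S_0$ be the spectral density of $Y_0$, and define $p_0$ by $e_{S_0}(p_0)=1-s$. Since $e_S\le e_{S_0}+s$, Theorem 4 gives $\lim N^*/T^d\le p_0$.

Fix $0<p<p_0$. We show that if $a$ is small, independently of $T$, then any $k\le(1+s)pT^d$ points with unit noise variance leave $E>1$. This gives $\liminf\Pi\ge(1+s)p/p_0$, which can be made arbitrarily close to two.

Consider a field that takes independent $N(0,s)$ values on the cells of a grid of mesh $a$. Averaging its covariance over shifts of the grid gives the covariance of $Y_1$. The optimal MSE is a minimum of affine functions of the covariance, and so is concave in it. It therefore suffices to prove a lower bound, uniform in the shift, with $Y_1$ replaced by such a grid field.

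Let $v(x)\le1$ be the MSE for predicting $Y_0(x)$. In a cell containing no design point, the MSE for $Y(x)$ is $s+v(x)$. Hence
$$E\ge s+\int v\,du-4pa^d.\tag{6}$$

Let $f$ be the Schwartz function with transform $S_0/(1+pS_0)$, and let $\|\cdot\|_0$ be the reproducing kernel norm of $Y_0$. Then
$$f(0)=\|f\|_0^2+p\|f\|_{L^2}^2=e_{S_0}(p).$$
Put $\mathbf f=(f(x_i-x))_{i\le k}$. Let $\Sigma$ be the covariance matrix of the grid field plus noise at the design points. Applying the Cauchy–Schwarz inequality to $f(0)=(f(0)-\mathbf w^\top\mathbf f)+\mathbf w^\top\mathbf f$, where $\mathbf w$ is the vector of kriging weights, gives
$$v(x)\ge\frac{f(0)^2}{\|f\|_0^2+\mathbf f^\top\Sigma^{-1}\mathbf f}.$$

A cell with $n$ design points contributes $\sum_i(\mathbf f_i-\bar{\mathbf f})^2+n\bar{\mathbf f}^2/(1+ns)$ to the quadratic form, where $\bar{\mathbf f}$ is the cell mean. With $\omega_a(y)=\sup_{|z|_\infty\le a}|f(y+z)-f(y)|$, it follows that
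$$\mathbf f^\top\Sigma^{-1}\mathbf f\le\sum_{i\le k}\Big(\omega_a(x_i-x)^2+\frac{f(x_i-x)^2}{1+s}\Big).$$
Average over $x$ and apply Jensen's inequality:
$$\int v\,du\ge\frac{e_{S_0}(p)^2}{e_{S_0}(p)+2p\|\omega_a\|_{L^2}^2}.$$
As $a\to0$, the right side tends to $e_{S_0}(p)>1-s$. The right side of (6) therefore exceeds one for small $a$. □

### 5.3. Gradient Estimators

Wang and Hu apply the same rule when gradients are observed. Theorem 2 has no analogue in that case. Take $d=1$ and covariance $2\varepsilon e^{-\theta x^2}$. Let each replication return $Y$ and $Y'$ with independent errors of the same constant variance.

As in Hall and Yatchew (2007), derivative data can be integrated:
$$Y(x)=\int_0^1Y(y)\,dy+\int_0^1(y-\mathbf 1_{\{y>x\}})Y'(y)\,dy.$$
Uniform effort $N$ therefore gives MSE at most $2/N$, so $\varepsilon N^*\le2$.

On the other hand, $k$ design points provide only $2k$ sample means. They leave $E\ge2\varepsilon-2k\lambda_1$, and $\lambda_1\le2\varepsilon\sqrt{\pi/\theta}$. Hence $\Pi\ge\sqrt{\theta/\pi}/8$, which is unbounded although $L$ is fixed.

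## 6. Conclusion

Without gradients, and with well-placed points, replicating to the target loses at most a factor of two on large domains and an absolute constant on an interval. In higher dimensions, boundary effects can make the loss grow like a power of $\ln(\tau^2/\varepsilon)$, but no faster. The power is $d/2$ in even dimensions.

Three questions remain open. For odd $d\ge3$, our upper and lower exponents differ by one half. We have not determined the best constant on an interval, which is at least two by Proposition 2. Finally, we do not know whether the logarithm in Theorem 3(b) is necessary for ASK itself.

## Appendix. Proof of Theorem 1

Let $\mu$ be admissible with $|\mu|=N$ and $E(\mu)\le\varepsilon$. Put $m=N\varepsilon$.

### A.1. Localizing the Spectrum

Let $\bar\mu$ be the average of the translates of $\mu$ by $-x$, for $x\in\mathcal X$. It is supported on $[-1,1]^d$ and has density at most $N$. By Lemma 1(a), $\mathrm{MSE}_{\bar\mu}(0)\le\varepsilon$.

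Let $g$ be the corresponding minimizer in (1), multiplied by the density of $\bar\mu$, and put $h=1-\hat g$. Then
$$\operatorname{supp}g\subset[-1,1]^d,\qquad\int|g|^2dy\le m,\qquad\int|h|^2d\sigma\le\varepsilon.\tag{7}$$
For $j\in\mathbb Z^d$, define $a_j\ge0$ by $a_j^2=\sum_\alpha4^{-|\alpha|}|\partial^\alpha\hat g(j)|^2$, summing over multi-indices. Parseval's identity on $[-\pi,\pi]^d$ and Taylor's formula give
$$\sum_ja_j^2\le(8\pi/3)^dm,\qquad|\hat g(j+z)|\le a_je^{2|z|_1}\quad(z\in\mathbb C^d).\tag{8}$$

Call the closed cube $j+[0,1]^d$ *active* if $|\hat g|>1/2$ somewhere on it. Let $\Omega$ be the union of the active cubes. By (7) and (8),
$$\#\{\text{active cubes}\}\le Cm,\qquad\sigma(\Omega^c)\le4\varepsilon.\tag{9}$$

### A.2. The Case $d=1$

Let $[j,j+\ell]$ be a connected component of $\Omega$, and put $b=\ell+\ln(1+a_j)\ge1$. By (8) and (9), the sum of $b$ over all components is at most $Cm$.

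Put $h_1(z)=h(j+4\ell z)$, so that the component corresponds to $0\le z\le1/4$. Since $[j-1,j]$ is not active, $|h_1(0)|\ge1/2$. By (8), $|h_1|\le e^{16b}$ on $|z|\le2$. Jensen's formula shows that $h_1$ has $p\le Cb$ zeros in the open unit disc, counted with multiplicity.

Let $\Theta$ be the Blaschke product with these zeros. The function $16b-\ln|h_1/\Theta|$ is nonnegative and harmonic in the disc, and is at most $16b+\ln2$ at the origin. Harnack's inequality gives
$$|\Theta(z)|\le e^{Cb}|h_1(z)|\qquad(|z|\le1/4).$$

For $x\in[0,1]$, the function $f_x(z)=e^{i(j+4\ell z)x}$ has norm at most $e^{4b}$ in the Hardy space $H^2$ of the disc. Decompose it orthogonally as
$$f_x=w_x+z^q\Theta v_x,\qquad w_x\in(z^q\Theta H^2)^\perp.$$
The space containing $w_x$ has dimension $p+q$ and does not depend on $x$. Also $\|v_x\|_{H^2}\le e^{4b}$, so $|v_x|\le2e^{4b}$ on $|z|\le1/4$. With $q=\lceil Cb\rceil$ for a sufficiently large $C$, we obtain $|f_x-w_x|\le|h_1|$ there.

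Restrict these spaces to their components, extend by zero, and let $W\subset\mathcal H$ be their sum. Then $\dim W\le Cm$. For every $x\in[0,1]$,
$$\operatorname{dist}(\phi_x,W)^2\le\int_\Omega|h|^2d\sigma+\sigma(\Omega^c)\le5\varepsilon.$$
Lemma 1(c) with $\nu=0$ gives $D(\mu')\le Cm$, as required.

### A.3. The Case $d\ge2$

Put $\Lambda=\lceil8dL\rceil$, $A=(2e)^dB_dN$ and $\mathcal X'=[1/\Lambda,1]^d$. We compare $\mu$ with the reference design
$$d\nu=A\,w(y)\,dy,\qquad w(y)=\exp\Big(-\Lambda\sum_i\operatorname{dist}(y_i,[1/\Lambda,1])\Big).$$
Note that $|\nu|\le2^dA$, and that $w\ge e^{-d}$ on $[0,1+1/\Lambda]^d$.

The first step shows that much of $D(\nu)$ comes from $\mathcal X'$. The second shows that, after smoothing, $\mu$ exceeds $\nu$ only on a few small cubes. The third bounds what each such cube can contribute.

**Step 1: The error under $\nu$.** We differentiate $F$ with respect to the length of the observation window. This is the relation between information and filtering error familiar from Duncan (1970) and Guo et al. (2005).

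For an interval $J$, let $\nu_J$ be defined like $\nu$, with $J$ in place of $[1/\Lambda,1]$ in the first coordinate. By stationarity, $F(\nu_J)=f(|J|)$ for a function $f\ge0$. For $0\le t\le T$,
$$\nu_{[0,T+t]}-\nu_{[0,T]}=\nu_{[t,T+t]}-\nu_{[t,T]}\ge0,\qquad\nu_{[0,T]}\ge\nu_{[t,T]}.$$
Lemma 1(d) gives $f(T+t)-f(T)\le f(T)-f(T-t)$. Since $f$ is continuous, it is concave. Differentiating the determinant, we get
$$\Lambda\int_{y_1>T}\mathrm{MSE}_{\nu_{[0,T]}}\,d\nu_{[0,T]}=f'(T)\le\frac{f(T)}T.$$

The same argument applies to the left endpoint and to every coordinate. Take $T=1-1/\Lambda\ge1/2$ and sum over the $2d$ faces. By Lemma 1(d),
$$\int_{\mathbb R^d\setminus\mathcal X'}\mathrm{MSE}_\nu\,d\nu\le\frac{4dF(\nu)}\Lambda\le\frac{D(\nu)}2+2^dA\varepsilon.$$
Therefore
$$A\int_{\mathcal X'}\mathrm{MSE}_\nu\,dx\ge\frac{D(\nu)}2-2^dA\varepsilon.\tag{10}$$

**Step 2: Comparison with $\mu$.** Partition $\mathcal X$ into cubic cells of side $1/\Lambda$. Call a cell *heavy* if its $\mu$-mass exceeds $B_dN\Lambda^{-d}$. There are at most $\Lambda^d/B_d$ heavy cells.

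Let $\tilde\mu$ be the average of the translates of $\mu$ by vectors in $[0,1/\Lambda]^d$. By Lemma 1(a), $\int_{\mathcal X'}\mathrm{MSE}_{\tilde\mu}\,dx\le\varepsilon$.

The cells that are not heavy contribute to $\tilde\mu$ a density of at most $2^dB_dN$, supported on $[0,1+1/\Lambda]^d$. This part is dominated by $\nu$. Each heavy cell $Q$ contributes a measure $\mu_Q$ supported on a cube of side $2/\Lambda$, whose center $x_Q$ satisfies $w(x_Q)\ge e^{-d}$.

With $\eta=\sum_Q\mu_Q$, we thus have $\tilde\mu\le\nu+\eta$, and so $\int_{\mathcal X'}\mathrm{MSE}_{\nu+\eta}\,dx\le\varepsilon$. Since $R_\nu-R_{\nu+\eta}\succeq0$,
$$
\begin{aligned}
A\int_{\mathcal X'}(\mathrm{MSE}_\nu-\mathrm{MSE}_{\nu+\eta})\,dx
&\le\operatorname{tr}\big[(I+G_\nu)(R_\nu-R_{\nu+\eta})\big]\\
&=\operatorname{tr}G_\eta R_{\nu+\eta}
\le\sum_Q\int\mathrm{MSE}_{\nu+\mu_Q}\,d\mu_Q.
\end{aligned}
$$
Combining this with (10) gives
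$$D(\nu)\le CB_dm+2\sum_Q\int\mathrm{MSE}_{\nu+\mu_Q}\,d\mu_Q.\tag{11}$$

**Step 3: One heavy cell.** We claim that
$$\int\mathrm{MSE}_{\nu+\mu_Q}\,d\mu_Q\le Cm(\ln L)^{2d}+12\varepsilon|\mu_Q|.\tag{12}$$

Let $\kappa$ be the probability density on $\mathbb R$ proportional to $e^{-\cosh z}$, and put
$$\psi(z)=\prod_{i=1}^d\int_{-1/2}^{1/2}\kappa(z_i-t)\,dt.$$
This function is entire. On $\mathbb R^d$ it is nonnegative, and its integer translates sum to one. Since $\operatorname{Re}\cosh(x+iy)=\cosh x\cos y$,
$$|\psi(z)|\le C\exp\big(-ce^{|\operatorname{Re}z|_\infty}\big)\qquad\text{when }|\operatorname{Im}z|_\infty\le1/2.\tag{13}$$

Let $\mathcal J$ be the set of $j\in\mathbb Z^d$ within sup-distance $C_1\ln L$ of $\Omega/\Lambda$. By (9), $|\mathcal J|\le Cm(\ln L)^d$. Put
$$\chi(\xi)=\sum_{j\in\mathcal J}\psi(\xi/\Lambda-j).$$
Then $0\le\chi\le1$. By (13), $1-\chi\le e^{-L}$ on $\Omega$ if $C_1=C_1(d)$ is large enough. Hence, for all $x$,
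$$\|(1-\chi)\phi_x\|_\nu^2\le\|1-\chi\|^2\le\tau^2e^{-2L}+4\varepsilon\le5\varepsilon.\tag{14}$$

For $x$ in the support of $\mu_Q$, write $x=x_Q+s/\Lambda$ with $|s|_\infty\le1$. With $z=\xi/\Lambda$,
$$\chi\phi_x=\phi_{x_Q}\sum_{j\in\mathcal J}e^{ij\cdot s}\,\psi(z-j)\,e^{i(z-j)\cdot s}.$$
Replace the last exponential by its Taylor polynomial of degree less than $q$. The result lies in
$$W_Q=\operatorname{span}\{\phi_{x_Q}\,\psi(z-j)(z-j)^\alpha:\ j\in\mathcal J,\ |\alpha|<q\},$$
which has dimension at most $|\mathcal J|q^d$.

The remainder has the form $\phi_{x_Q}(\xi)\varrho(\xi/\Lambda)$ with $\varrho$ entire. For $t\ge0$ we have $\sum_{n\ge q}t^n/n!\le2^{-q}e^{2t}$. Together with (13), this gives
$$|\varrho(z)|\le C2^{-q}\sum_{j\in\mathcal J}e^{-|\operatorname{Re}z-j|_1}\qquad\text{when }|\operatorname{Im}z|_\infty\le1/2.$$
The last sum is bounded by $C$ and has integral at most $C|\mathcal J|$. So the squared $L^2$ norm of $\varrho$ on each plane $\operatorname{Im}z\in\{\pm1/2\}^d$ is at most $C4^{-q}|\mathcal J|$.

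Write $\varrho(\xi/\Lambda)=\int b(y)e^{i\xi\cdot y}dy$. Shifting the contour to these $2^d$ planes and applying Plancherel's identity gives
$$\int|b(y)|^2e^{\Lambda|y|_1}dy\le C\Lambda^d4^{-q}|\mathcal J|.$$
The remainder equals $\int b(y)\phi_{x_Q+y}\,dy$, and $w(x_Q+y)\ge e^{-d-\Lambda|y|_1}$. By (1), its squared $\|\cdot\|_\nu$ norm is at most
$$\int\frac{|b(y)|^2}{A\,w(x_Q+y)}\,dy\le\frac{C\Lambda^d4^{-q}|\mathcal J|}{A}.$$
Because $A\ge N$ and $m=N\varepsilon$, this is at most ε when $q=\lceil C_2\ln L\rceil$ and $C_2=C_2(d)$ is large enough.

With (14), we conclude that $\min_{f\in W_Q}\|\phi_x-f\|_\nu^2\le12\varepsilon$ on the support of $\mu_Q$. Also $\dim W_Q\le Cm(\ln L)^{2d}$. Lemma 1(c) now gives (12).

**Step 4: Completion.** Insert (12) into (11). Since $\sum_Q|\mu_Q|\le N$ and $B_d^2=L^d(\ln L)^{2d}$,
$$D(\nu)\le Cm\Big(B_d+\frac{\Lambda^d(\ln L)^{2d}}{B_d}\Big)\le CB_dm.$$

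Finally, let $\mu'$ be admissible with $|\mu'|\le N$. Averaging its translates as in Section A.1 cannot decrease $D$, by Lemma 1(b). The average has density at most $N$ on $[-1,1]^d$. It is therefore a sum of $4^d$ measures supported on cubes of side $1/2$, each dominated by a translate of $\nu$. By Lemma 1(b) again,
$$D(\mu')\le4^dD(\nu)\le CB_dN\varepsilon.\qquad\square$$
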